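# How many bits does cooperation take in three-pursuer single-evader games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication needed for cooperative pursuit is studied. Three pursuers chase an equally fast evader that starts inside their convex hull in the plane. Each pursuer observes only itself and the evader, and all of them receive one common message at the start. It is shown that without a message no strategy that wins every game improves on the classical decentralized one, whose capture time can approach twice the cooperative optimum. Three bits make the worst-case factor smaller than two. If $\varepsilon$ is small and the initial distances from the evader differ by a factor of at most $\kappa\ge1/\varepsilon$, then $\Theta(\log(1/\varepsilon)+\log\log\kappa)$ bits are necessary and sufficient for a factor $1+\varepsilon$. The second term disappears when the optimal game length is known in advance within a factor two. Without such knowledge or a bound on $\kappa$, the worst-case factor stays bounded away from one for messages of any fixed length.

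**Keywords:** pursuit-evasion games, cooperative control, differential games, communication.

## I. Introduction

Three pursuers can capture an equally fast evader in the plane exactly when it starts strictly inside their convex hull. They need no coordination to do so. In the parallel strategy of Pshenichnyi [3], studied in discrete time in [4], each pursuer reacts to the evader alone. Casini and Garulli [1], [2] computed the game length $M_{\mathcal D}$ of this strategy and compared it with the optimal length $M_{\mathcal C}$ for fully informed pursuers. They proved that $M_{\mathcal D}\le2M_{\mathcal C}$ and that the constant cannot be lowered. Later work has given further strategies that use the positions of the teammates, see, e.g., [5], [6]. Restricted information has been modelled by communication graphs [7] and by costly observations [8].

The comparison in [1] involves two extremes: a pursuer knows either nothing or everything about its teammates. This leaves open how much the pursuers must be told in order to collect the benefit of cooperation. Rounding the initial state does not settle the question. The evader may be enclosed by an arbitrarily small margin, so that any fixed rounding error can turn capture into escape.

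We measure information by the length of one message delivered at the start. This is the advice model of distributed computing, where doubly logarithmic bounds are known for exploring a tree [9] and for collective search of a fixed target [10]. As in those works, our doubly logarithmic term pays for an unknown order of magnitude. To our knowledge, no bounds of this kind were available for the present game.

In this paper, we first show that the parallel strategy is optimal among all strategies that use no message and win every game. Hence the factor two of [1] is due to the lack of information. Seven possible messages already give a smaller factor. The main result concerns the least number $N(\varepsilon,\kappa)$ of messages that guarantees capture within $(1+\varepsilon)M_{\mathcal C}$, when the initial distances differ by a factor of at most $\kappa$. For small $\varepsilon$ and $\kappa\ge1/\varepsilon$, we prove that
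$$\log N(\varepsilon,\kappa)=\Theta\big(\log(1/\varepsilon)+\log\log\kappa\big).$$
This does not depend on how narrowly the evader is enclosed. The dependence on $\kappa$ arises because a pursuer very close to the evader may have to turn shortly before a critical time, and nothing it observes tells it when that is. The upper bound concerns communication only: it uses nearly optimal cooperative strategies without computing them.

Section II defines the game and the communication model. Section III collects lower bounds on capture time, and Section IV treats strategies with no message or a very short one. The upper and lower bounds on $N$ are proved in Sections V and VI. Section VII concludes the paper.

## II. Pursuit-evasion game

### A. Notation

For $x,y\in\mathbb R^2$, we write $|x|$ for the Euclidean norm, $x\cdot y$ for the inner product and $x\times y$ for the determinant. We set $s_+=\max\{s,0\}$ and $d_0=(1,0)$. Logarithms are in base two, and all constants implied by $O(\cdot)$ are absolute.

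### B. Problem formulation

The evader $E$ and the pursuers $P_1,P_2,P_3$ move according to $\dot E=e$ and $\dot P_i=w_i$, with $E(0)=0$. Let
$$z_i=P_i-E,\qquad r_i=|z_i|,\qquad h_i=r_i/2,\qquad u_i=z_i/r_i .$$
We call $u_i$ the *bearing* of $P_i$. Capture occurs when some $z_i$ vanishes.

**Assumption 1.** The controls are measurable, with $|e|=1$ and $|w_i|\le1$.

**Assumption 2.** The origin is an interior point of the convex hull of $z_1(0),z_2(0),z_3(0)$.

This is the continuous-time model of [1], except that the pursuers may slow down, as in [5]. A triple $z=(z_1,z_2,z_3)$ satisfying Assumption 2 is called a *game*.

A *strategy* is a nonanticipative map from $e(\cdot)$ to $w_i(\cdot)$. It may therefore use the current heading of the evader. The capture time of three strategies is the supremum over $e(\cdot)$ of the time of capture. Its infimum over all strategies is the cooperative game length $M_{\mathcal C}(z)$. This function is invariant under rotations and homogeneous of degree one.

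A *protocol with $K$ messages* assigns to each game a message $\sigma\in\{1,\dots,K\}$. Pursuer $P_i$ then plays a strategy determined by $i$, $\sigma$ and $z_i(0)$. The pursuers share axes and units, and their computations are unrestricted. The case $K=1$ is the decentralized one.

Let $N(\varepsilon,\kappa)$ be the least $K$ for which some protocol has capture time at most $(1+\varepsilon)M_{\mathcal C}$ in every game with $\max_i r_i(0)\le\kappa\min_i r_i(0)$.

The Voronoi cell of the evader, relative to $E$, is the triangle $\{x: x\cdot u_i\le h_i,\ i=1,2,3\}$. Let $V_i$ be the vertex opposite to the edge of $P_i$. After a rotation and possibly a reflection, the bearings of a game have the form
$$u_1=(-\sin\beta,\cos\beta),\qquad u_2=(\sin\alpha,\cos\alpha),\qquad u_3=(0,-1), \tag{1}$$
where $\alpha,\beta>0$ are the angles at $V_1,V_2$ and $\alpha+\beta<\pi$. Conversely, such bearings define a game.

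A game is in *standard position* if the labels are chosen so that $\alpha\le\beta\le\pi-\alpha-\beta$. Then $\sin\alpha\le\sin\beta\le\sin(\alpha+\beta)$. Set $H=h_2+h_3$. From $V_1=((h_2+h_3\cos\alpha)/\sin\alpha,\,-h_3)$ one gets, in standard position,
$$h_2,h_3\le|V_1|\sin\alpha,\qquad \Big|\frac{H}{\sin\alpha}-|V_1|\Big|\le h_3 . \tag{2}$$
The same holds with $h_1,V_2,\beta$ in place of $h_2,V_1,\alpha$.

## III. Lower bounds on capture time

Two facts are used throughout.

First, suppose that the evader runs along a unit vector $d$. Then $z_i\cdot d$ is nonincreasing, and $P_i$ can meet it within time $M$ only if
$$|z_i-Md|\le M,\qquad\text{that is,}\qquad r_i^2\le2M\,z_i\cdot d . \tag{3}$$
In particular, $M_{\mathcal C}=\infty$ for a triple of nonzero vectors that is not a game.

Second, suppose that some strategies guarantee capture by time $M$ and that capture has not occurred by time $t$. Then $M_{\mathcal C}(z(t))\le M-t$, and so $z(t)$ is a game.

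**Lemma 1.** Let $z$ be a game and $i\ne j$. Let $d$ be the unit vector orthogonal to $z_j$ with $z_i\cdot d>0$. Then (3) holds for every $M\ge M_{\mathcal C}$. Equivalently,
$$M_{\mathcal C}\ge\tau_{ij}:=\frac{h_i}{|u_i\times u_j|}\ge h_i . \tag{4}$$
Moreover,
$$M_{\mathcal C}\ge\tfrac12\big(|V_i|+|V_i-z_i|\big)\ge|V_i| . \tag{5}$$

*Proof.* The origin is a positive combination of $z_1,z_2,z_3$. Hence the third pursuer $P_k$ has $z_k\cdot d<0$, and only $P_i$ can meet an evader running along $d$. This proves (4).

Bound (5) is Theorem 2 of [1], and it also follows from (4). An evader heading for $V_i$ is free at every time $t<|V_i|$. At such a time $r_i(t)\ge|E(t)-z_i(0)|-t$, and the remaining game lasts at least $r_i(t)/2$. Let $t\to|V_i|$. ∎

The next lemma constrains the path of $P_1$ when $P_2$ and $P_3$ are close to the evader.

**Lemma 2.** Let the pursuers use strategies that guarantee capture by time $M$, and let the evader run along $d=V_1/|V_1|$. For $0<t<|V_1|$,
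$$|z_1(t)+(M-t)d|\le(M-t)(1+4s),\qquad s=\frac{\max\{r_2(0),r_3(0)\}}{t}.$$

*Proof.* Since $z_2(0)\cdot d$ and $z_3(0)\cdot d$ are positive, $z_1(t)\cdot d\le z_1(0)\cdot d<0$. As $z(t)$ is a game, $u_j(t)\cdot d>0$ for some $j\in\{2,3\}$.

The point $td$ lies in the initial cell, so
$$|z_j(t)+td-z_j(0)|=|P_j(t)-P_j(0)|\le t\le|td-z_j(0)| .$$
Squaring gives $z_j(t)\cdot(td-z_j(0))\le0$, whence $u_j(t)\cdot d\le s$. Thus some unit vector orthogonal to $u_j(t)$ is within $2s$ of $d$.

Put $b=M-t$. By (4) at time $t$, we have $r_1\le2b$ and $r_1^2\le2b(-z_1\cdot d+2sr_1)$. Therefore $|z_1+bd|^2\le b^2+4bsr_1\le b^2(1+8s)$. ∎

## IV. Decentralized pursuit strategies

### A. No message

The parallel strategy, called the $\mathcal D$-strategy in [1], is $w_i=e-2(e\cdot u_i)_+u_i$. It keeps $u_i$ constant and gives $\dot h_i=-(e\cdot u_i)_+$. Its capture time is $M_{\mathcal D}$. Let $l$ be the length of the longest edge of the cell. It is proved in [1, Lemma 1, Theorems 3 and 5] that
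$$M_{\mathcal D}\le l\le2M_{\mathcal C},\qquad \sup_z M_{\mathcal D}/M_{\mathcal C}=2 . \tag{6}$$
These statements remain valid under Assumption 1, since (5) holds and slowing down can only decrease $M_{\mathcal C}$.

**Theorem 1.** Suppose that a protocol with one message achieves capture in every game. Then its capture time is at least $M_{\mathcal D}$ in every game. Hence the best worst-case ratio to $M_{\mathcal C}$ without communication is exactly $2$.

*Proof.* We claim that every pursuer keeps its bearing constant until it reaches the evader. Suppose instead that, for some $z_1(0)$ and $e(\cdot)$, one has $u_1(t)\ne u_1(0)$ while $z_1\neq0$ on $[0,t]$. Choose $d$ with $d\cdot u_1(0)>0>d\cdot u_1(t)$. Choose $p_2,p_3$ close to $-u_1(0)$ and on opposite sides of it, so that $d\cdot p_2<0$ and $d\cdot p_3<0$.

For every $L>0$, the triple $(z_1(0),Lp_2,Lp_3)$ is a game, and the motion of $P_1$ does not depend on $L$. For large $L$ there is no capture up to time $t$, and $z_i(t)\cdot d<0$ for all $i$. The evader then escapes along $d$. This proves the claim.

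With a constant bearing, $|e+\dot r_iu_i|\le1$ forces $\dot r_i\ge-2(e\cdot u_i)_+$. So no distance is ever smaller than under the $\mathcal D$-strategy. The last statement follows from (6). ∎

### B. Turning strategies

The tightness example of [1] lets one pursuer move behind the evader. We use a version of this manoeuvre that needs no knowledge of the teammates.

Fix an angle $\theta\le1/10$ and a sense of rotation. Let $n(t)$ be the unit vector obtained by rotating $u_i(t)$ through a right angle in that sense. To *turn by $\theta$*, the pursuer plays $w_i=e+n(t)$ whenever $e\cdot n(0)\le-3/5$, until its bearing has rotated by $\theta$. At all other times it plays the $\mathcal D$-strategy.

This control is admissible, because $e\cdot n(t)\le-3/5+\theta\le-1/2$ whenever it is used. The distance $r_i$ never increases, and it is constant during rotation. The total time spent rotating is therefore at most $\theta r_i(0)$.

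**Lemma 3.** Suppose that from time $t_0$ on each pursuer plays the $\mathcal D$-strategy or turns. Suppose also that the bearings always define a game and satisfy $|u_i\times u_j|\ge1/\lambda_i$ for $j\ne i$, with constant $\lambda_i$. Then capture occurs by time $t_0+\sum_i\lambda_ih_i(t_0)$, plus the time spent rotating.

*Proof.* The function $f(e)=\sum_i\lambda_i(e\cdot u_i)_+$ is linear on each of the six sectors cut out by the lines orthogonal to the bearings. A unit vector $d$ orthogonal to $u_j$ has $d\cdot u_i=|u_i\times u_j|$ for some $i\neq j$, so $f(d)\ge1$. By the triangle inequality, $f(e)\ge1$ for every unit vector $e$. Hence $\sum_i\lambda_ih_i$ decreases at rate at least one when nobody rotates, and it never increases. ∎

In particular, $M_{\mathcal D}\le\sum_i\max_{j\ne i}\tau_{ij}$. When $\sin\alpha\le\sin\beta\le\sin(\alpha+\beta)$, this reads
$$M_{\mathcal D}\le\tau_{13}+H/\sin\alpha , \tag{7}$$
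and the right-hand side is the game length found in [1, Theorem 1].

**Lemma 4.** Let a game in standard position have $\beta\le\theta^2$, with $\theta\le1/10$. Let $P_1$ turn counterclockwise by $\theta$, let $P_2$ turn clockwise by $\theta$, and let $P_3$ play the $\mathcal D$-strategy. Then the capture time is at most $(1+O(\theta))M_{\mathcal C}$.

*Proof.* Scale so that $M_{\mathcal C}=1$. By (2) and (5), $h_i\le\theta^2$ for all $i$. The total rotation time is at most $4\theta^3$.

Suppose that neither turn is complete and nobody is rotating. Then $|e_x|\le3/5+\theta^2$, so $|e_y|\ge0.7$, and $H$ decreases at rate at least $1/2$. Hence, by time $O(\theta^2)$, capture has occurred or one turn is complete.

Assume that it is the turn of $P_1$, the other case being symmetric. Both turns increase the angles in (1), and their sum stays below $\pi/2$. So Lemma 3 applies with $\lambda_1=1/\sin\theta$ and $\lambda_2=\lambda_3=1/\sin\alpha$, where $\alpha$ is the initial angle. By (2), the remaining time is at most $|V_1|+O(\theta)$. ∎

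**Theorem 2.** There are $c>0$ and a protocol with seven messages whose capture time is at most $(2-c)M_{\mathcal C}$ in every game.

*Proof.* Fix $\theta$ so that the factor in Lemma 4 is at most $3/2$. If $\beta\le\theta^2$, one of six messages says which pursuer turns clockwise and which counterclockwise. Otherwise, the seventh message prescribes the $\mathcal D$-strategy.

Scale so that $l=|V_1-V_2|=1$, and suppose that $M_{\mathcal C}\le1/2+\gamma$ with $\gamma$ small. By (5), $|V_1|,|V_2|\le1/2+\gamma$. Thus $|V_1|\ge1/2-\gamma$, and the evader is within $O(\sqrt\gamma)$ of the midpoint of $V_1V_2$. Consequently $h_1\ge\frac12\sin\beta-O(\sqrt\gamma)$.

Bound (5) also gives $|V_1-z_1|\le|V_1|+4\gamma$. Since $|V_1-z_1|^2=|V_1|^2+4h_1\sin\beta$, we get $h_1\sin\beta=O(\gamma)$. Hence $\sin^2\beta=O(\sqrt\gamma)$.

Fix $\gamma>0$ so small that this forces $\beta\le\theta^2$. Whenever the seventh message is sent, (6) gives $M_{\mathcal D}\le1\le M_{\mathcal C}/(1/2+\gamma)$. ∎

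The last lemma of this section shows that, in a thin cell, the evader can delay the turn of $P_2$ only by running almost straight.

**Lemma 5.** Let (1) hold with $\alpha\le\theta\le1/10$. Let $P_2$ turn clockwise by $\theta$ and let $P_3$ play the $\mathcal D$-strategy. Until the turn is complete or capture occurs,
$$|E(t)-td_0|\le4H(0)+6\theta t,\qquad \frac{H(t)}{\sin\alpha}\le\frac{H(0)}{\sin\alpha}-t+2\theta H(0),$$
where $\alpha$ is the initial angle.

*Proof.* The rotation lasts at most $2\theta H(0)$. At any other instant before completion, $e=(\cos\chi,\sin\chi)$ with $|\chi|\le3\pi/4$, and so $|e-d_0|\le3|e_y|$. The current angle $\alpha(t)$ lies in $[\alpha,2\theta]$, and
$$-\dot H=(\sin(\chi+\alpha(t)))_++(-\sin\chi)_+ .$$
This is at least $|e_y|-2\theta$. It is also at least $\sin\alpha(t)$, as one checks separately for $\chi\ge0$, for $-\alpha(t)\le\chi\le0$ and for $\chi\le-\alpha(t)$. Integrating these two bounds gives the two claims. ∎

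## V. Upper bound on message length

In one of the cases below, the pursuers follow virtual pursuers that all of them can simulate. This is a form of the control with a guide of Krasovskii and Subbotin [11]. Exact capture requires the tracking error to vanish, which is the purpose of the next lemma.

**Lemma 6.** Let $y$ be the relative position of a virtual pursuer, so that $\dot y=v-e$ with $|v|\le1$. Let $0<\lambda\le1$. A pursuer that knows $v$ has a strategy ensuring $z_i(t)=\lambda y(t)$ for all $t$ such that
$$\frac{\lambda(1-\lambda)}2\int_0^t|\dot y|^2\ge|z_i(0)-\lambda y(0)| .$$

*Proof.* Put $\mu=\lambda(1-\lambda)|v-e|^2$. Then $|\lambda v+(1-\lambda)e|\le\sqrt{1-\mu}\le1-\mu/2$. The velocity $\lambda v+(1-\lambda)e$ keeps $z_i-\lambda y$ constant. The spare speed $\mu/2$ is used to drive this vector straight to zero. ∎

**Lemma 7.** Let $0<\varepsilon,\eta\le1$ and $\gamma=\varepsilon\eta/30$. Suppose that $M_{\mathcal C}(z)\le1$ and $r_2,r_3\ge\eta$. If $|x_i-z_i|\le\gamma r_i$ for $i=1,2,3$, then $M_{\mathcal C}(x)\le(1+\varepsilon)M_{\mathcal C}(z)$.

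*Proof.* Rotate $x$ so that $x_1$ is a positive multiple of $z_1$. The angle is at most $2\gamma$, so afterwards $|x_j-z_j|\le3\gamma r_j$ for $j=2,3$.

Let virtual pursuers start from $(1+\varepsilon)z$ and play strategies with capture time $M\le3$, arbitrarily close to $(1+\varepsilon)M_{\mathcal C}(z)$. The real pursuers start from $x$ and follow them by Lemma 6.

The first one takes $\lambda=|x_1|/((1+\varepsilon)r_1)\le1$ and has no initial error. The other two take $\lambda=1/(1+\varepsilon)$. If virtual pursuer $j\in\{2,3\}$ captures at time $t\le3$, the Cauchy–Schwarz inequality gives $\int_0^t|\dot y_j|^2\ge(1+\varepsilon)^2r_j^2/3$. The left-hand side in Lemma 6 is then at least $\varepsilon r_j^2/6\ge3\gamma r_j$. So every virtual capture is a real one. ∎

**Theorem 3.** There is a constant $C$ such that, for all sufficiently small $\varepsilon$ and all $\kappa\ge2$,
$$N(\varepsilon,\kappa)\le\varepsilon^{-C}\log\kappa .$$
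If the pursuers are given in advance a number $U$ with $U/2<M_{\mathcal C}\le U$, then $\varepsilon^{-C}$ messages suffice for all games.

*Proof.* Assume first that $U$ is given, and take it as the unit of length and time. Then $r_i\le2$ and $|V_i|\le1$ by Lemma 1. It is enough to obtain capture by time $M_{\mathcal C}+O(\varepsilon)$, since $\varepsilon$ can then be divided by a constant.

Put the game in standard position. The message names one of the following cases, which together cover all games. It also gives the labels and the orientation.

| Case | Condition | Strategy |
|---|---|---|
| 1 | $\beta\le\varepsilon^2$ | two pursuers turn |
| 2a | $\beta>\varepsilon^2$, $\alpha<\varepsilon^{14}$, $r_1<\varepsilon^3$ | $\mathcal D$ |
| 2b | $\alpha\ge\varepsilon^{14}$, at least two $r_i$ below $\varepsilon^{15}$ | $\mathcal D$ |
| 3 | $\alpha<\varepsilon^{14}$, $r_1\ge\varepsilon^3$ | $P_2$ turns, $P_1$ follows a planned path |
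| 4 | at most one $r_i$ below $\varepsilon^{15}$ | virtual pursuers |

*Case 1.* Apply Lemma 4 with $\theta=\varepsilon$.

*Case 2.* In case 2a, (7) and (2) give $M_{\mathcal D}\le|V_1|+O(\varepsilon)$. In case 2b, two terms of $\sum_i\max_j\tau_{ij}$ are $O(\varepsilon)$, and the third is at most $M_{\mathcal C}$ by (4).

*Case 3.* Set $\theta=\varepsilon^7$ and $a=H(0)/\sin\alpha$. By (2), $h_2,h_3\le\theta^2$ and $a=|V_1|+O(\theta^2)$. Pursuer $P_2$ turns clockwise by $\theta$, and $P_3$ plays the $\mathcal D$-strategy. The message contains a unit vector $\hat d$ and nonnegative numbers $\hat a,\hat M$, within $\theta$ of $d_0$, $a$ and $M_{\mathcal C}$ respectively.

For an absolute constant $C_1$, there is a path $p$ with speed at most one and $p(0)=z_1(0)$ such that
$$|p(t)+(\hat M-2t)\hat d|\le\hat M-t+C_1\theta,\qquad 0\le t\le\hat a . \tag{8}$$
Indeed, take strategies with capture time at most $M_{\mathcal C}+\theta$, and let the evader head for $V_1$. The direction of $V_1$ is within $\theta^2$ of $d_0$. The resulting path of $P_1$ satisfies (8) for $\theta\le t<|V_1|$ by Lemma 2. For $t\le\theta$, use $\tau_{13}\le M_{\mathcal C}$ at time zero and the speed bound. On the remaining interval, of length $O(\theta)$, keep the path constant.

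Condition (8) involves only data known to $P_1$. It selects any such path and follows it until the first time $t^*$ at which $t=\hat a$ or $|E(t)-t\hat d|=16\theta$. Then it switches to the $\mathcal D$-strategy. Assume that there is no capture up to $t^*$.

We claim that
$$H(t^*)/\sin\alpha(t^*)\le3\theta . \tag{9}$$
If the turn is complete at $t^*$, this follows from $H\le2\theta^2$ and $\alpha(t^*)\ge\theta$. If it is not, the first bound of Lemma 5 gives $|E(t^*)-t^*\hat d|<16\theta$. So $t^*=\hat a$, and (9) follows from the second bound.

Now put $b=M_{\mathcal C}-t^*\ge-O(\theta)$ and $\ell=-z_1(t^*)\cdot d_0$. Initially, $-z_1\cdot d_0=r_1^2/(2\tau_{13})\ge\varepsilon^6/2$. Since $E(t^*)=t^*d_0+O(\theta)$ and $P_1$ has speed at most one, $\ell\ge\varepsilon^6/4$. By (8), $|z_1(t^*)+bd_0|\le b+O(\theta)$. Hence, at time $t^*$,
$$r_1\le3,\qquad r_1^2\le2b\ell+O(\theta).$$

From then on $u_1$ is fixed, and $u_2,u_3$ are within $2\theta$ of the vertical. So the bearings define a game, and for $j=2,3$,
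$$|u_1\times u_j|\ge\frac{\ell-6\theta}{r_1(t^*)}\ge2\theta .$$
Lemma 3 applies with $\lambda_1=r_1(t^*)/(\ell-6\theta)$ and $\lambda_2=\lambda_3=1/\sin\alpha(t^*)$. By (9), the remaining time is at most $b+O(\theta/\ell)=b+O(\varepsilon)$, as required.

*Case 4.* Relabel so that $r_2,r_3\ge\eta:=\varepsilon^{15}$. Take $\gamma$ from Lemma 7, and set $\delta=\varepsilon\gamma/6$ and $s=1+2\varepsilon$. The message contains:

- a unit vector $\hat u$ within $\delta$ of $u_1$;
- points $\hat y_2,\hat y_3$ within $\delta\eta$ of $sz_2,sz_3$;
- the least integer $k$ with $k\varepsilon\ge s(1+\varepsilon)M_{\mathcal C}$.

For $\rho>0$, put $\hat y_1=\rho\hat u$ and define
$$F(\rho)=\sup\big\{M_{\mathcal C}(y):\ |y_i-\hat y_i|\le(4\delta/\varepsilon)|\hat y_i|,\ i=1,2,3\big\}.$$
If $\rho=sr_1$, each such $y$ satisfies $|y_i/s-z_i|\le\gamma r_i$. By Lemma 7, $F(sr_1)\le k\varepsilon$. Thus the set $S=\{\rho\in(0,6]:F(\rho)\le k\varepsilon\}$ contains $sr_1$.

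The set $S$ depends only on the message. By a rule fixed in advance, all pursuers select the same $\rho\in S$ with $\rho\ge\frac{1+\varepsilon}{s}\sup S$. Then $\rho\ge(1+\varepsilon)r_1$. In this way $r_1$, which may be arbitrarily small, need not be transmitted.

Virtual pursuer $i$ starts at $\hat y_i$ and stands still for a time $t_i=4\delta|\hat y_i|/\varepsilon$. It then copies the velocity of the evader until $\bar t=\max_it_i=O(\varepsilon)$. At that time the virtual state $y$ has $M_{\mathcal C}(y)\le F(\rho)\le k\varepsilon$. From there the virtual pursuers play strategies, fixed in advance for each state, that capture within $(k+1)\varepsilon$. Each real pursuer can simulate all of this from the message and $e(\cdot)$.

Pursuer $P_i$ follows its virtual counterpart by Lemma 6, with $\lambda_1=r_1/\rho$ and $\lambda_2=\lambda_3=1/s$. Its initial error is at most $\lambda_i\delta|\hat y_i|$. Moreover, $1-\lambda_i\ge\varepsilon/2$, and $|\dot y_i|=1$ on $[0,t_i]$. So the error is zero from time $t_i$ on. Capture occurs by time $\bar t+(k+1)\varepsilon=M_{\mathcal C}+O(\varepsilon)$.

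In every case the transmitted data can be taken from grids with $\varepsilon^{-O(1)}$ points. This proves the second statement.

For the first, let $U$ be the power of two with $U/2<M_{\mathcal C}\le U$. A pursuer can recover $U$ from its own distance and the integer $\log U-\lfloor\log r_i\rfloor$. The strategies of cases 1 and 2 do not use $U$. In case 3 only $P_1$ uses it, and $\varepsilon^3\le r_1/U\le2$. In case 4, $r_2/U$ and $r_3/U$ lie in $[\varepsilon^{15},2]$, while $r_1/U$ lies in $[\varepsilon^{15}/\kappa,2]$. Appending the required integers multiplies the number of messages by $O(\log^2(1/\varepsilon)\log(\kappa/\varepsilon))$. ∎

## VI. Lower bounds on message length

Both lower bounds come from one family of games. For $2\le a\le3$, small $\varphi>0$ and $0<r\le\varphi^3$, let $\Gamma(a,\varphi,r)$ be the game
$$z_1=(-5,3),\qquad z_2=2a\sin\varphi\,(\sin\varphi,\cos\varphi),\qquad z_3=(0,-r).$$
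Its cell is a thin triangle with $V_1$ close to $(a,0)$. If the evader runs to $(a,0)$ and then back along the axis, $P_1$ can first meet it at time $T(a)$ and at the point $W(a)$, where
$$T(a)=\frac{(2a+5)^2+9}{2(2a+5)},\qquad W(a)=(2a-T(a),0).$$
In particular, $T(2)=5$ and $W(2)=(-1,0)$.

**Lemma 8.** For all sufficiently small $\varphi$, uniformly in $a$ and $r$,
$$M_{\mathcal C}(\Gamma(a,\varphi,r))\le T(a)+O(\varphi),\qquad M_{\mathcal C}(\Gamma(2,\varphi,r))\le5-\varphi/6 .$$

*Proof.* See the appendix.

The gain $\varphi/6$ comes from a small turn of $P_3$ just before the evader reaches $V_1$. This turn deflects the return path towards $P_1$. Made at the start, the same turn would push $V_1$ much farther away. The next proof exploits this conflict.

**Theorem 4.** There are $\varepsilon_0,c>0$ such that $N(\varepsilon,\kappa)\ge c\log\kappa$ for all $\varepsilon\le\varepsilon_0$ and $\kappa\ge2$. In particular, no protocol with finitely many messages has capture time at most $(1+\varepsilon_0)M_{\mathcal C}$ in every game.

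*Proof.* Fix a sufficiently small $\varphi$ and set $\varepsilon_0=\varphi/100$. For $k\ge1$, let $L_k=\varphi^{-5k}$, and let $G_k$ be the game $\Gamma(2,\varphi,1/L_k)$ dilated by $L_k$. In all these games $z_3(0)=(0,-1)$, and the distance ratio of $G_k$ is at most $6L_k$.

By Lemma 8, a protocol with factor $1+\varepsilon_0$ captures in $G_k$ by time $L_kM$, where $M=5-\varphi/9$. It suffices to show that it must assign different messages to $G_k$ and $G_m$ for $k<m$.

Suppose that the messages coincide. In both games, let the evader run along $d_0$ for a time $L_kt$, where $t=2-\varphi^2$. By (3), it is not captured. Pursuer $P_3$ has the same data in the two games, so it reaches the same relative position. Since $z_3\cdot d_0\le0$, its final bearing is
$$u_3=(-\sin\omega,-\cos\omega),\qquad 0\le\omega\le\pi .$$

*The larger game.* Divide all lengths in $G_m$ by $L_m$. The elapsed time is at most $2\varphi^5$. So $z_1$ and $z_2$ have moved by $O(\varphi^5)$, the bearing $u_2$ has changed by $O(\varphi^4)$, and $r_3=O(\varphi^5)$. The current state is a game with $M_{\mathcal C}\le5$.

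Hence $-u_3$ lies strictly between $u_1$ and $u_2$. The angle at the current vertex $V_1$ is therefore $\varphi'=\varphi-\omega+O(\varphi^4)>0$, and $\omega=O(\varphi)$. This vertex is
$$V_1=h_3u_3+x(\cos\omega,-\sin\omega),\qquad x=\frac{h_2+h_3\cos\varphi'}{\sin\varphi'}\ge\frac{2\varphi-O(\varphi^3)}{\varphi'} .$$
By (5), $x\le5$, so that $V_1=(x,0)+O(\varphi)$. Using (5) again,
$$x+\sqrt{(x+5)^2+9}\le10+O(\varphi).$$
The left-hand side has slope at least one and equals $10$ at $x=11/5$. Thus $x\le11/5+O(\varphi)$, and $\varphi'\ge10\varphi/11-O(\varphi^2)$. That is,
$$\omega\le\varphi/11+O(\varphi^2). \tag{10}$$

*The smaller game.* Divide all lengths in $G_k$ by $L_k$. The vector $d=(-\cos\omega,\sin\omega)$ is orthogonal to $z_3(t)$. Also $z_1(t)\cdot d>0$, because $z_1(t)\cdot d_0\le-5$ and $r_1(t)\le10$. By Lemma 1, $|z_1(t)-(M-t)d|\le M-t$. Hence the point
$$X=td_0+(M-t)d=(-1+\varphi/9,\ 3\omega)+O(\varphi^2)$$
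is within distance $M$ of $P_1(0)=(-5,3)$. Expanding this distance gives
$$5+\frac45\cdot\frac\varphi9-\frac35\cdot3\omega+O(\varphi^2)\le5-\frac\varphi9 .$$
So $\omega\ge\varphi/9-O(\varphi^2)$, which contradicts (10) for small $\varphi$. ∎

**Theorem 5.** For all sufficiently small $\varepsilon$ and all $\kappa\ge1/\varepsilon$, one has $N(\varepsilon,\kappa)\ge\varepsilon^{-1/9}$. The same bound holds when the number $U$ of Theorem 3 is given in advance.

*Proof.* Set $\varphi=\varepsilon^{1/4}$ and consider the games $\Gamma(a,\varphi,a\varphi^3/3)$ for $2\le a\le3$. Their distance ratios are at most $9\varphi^{-3}\le1/\varepsilon$. By (5) and Lemma 8, $U=8$ is valid for all of them. The pairs $(z_2,z_3)$ are proportional to $a$, so $d=V_1/|V_1|$ does not depend on $a$. Moreover, $d=d_0+O(\varphi)$ and $|V_1|>a$.

Let the evader run along $d$. The path $p$ of $P_1$ then depends only on the message. A protocol with factor $1+\varepsilon$ captures by time $T(a)+O(\varphi)$. Lemma 2 at $t=a$ gives $|p(a)-W(a)|\le T(a)-a+O(\varphi)$, and so
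$$|p(2)-W(a)|\le T(a)-2+O(\varphi).$$

Put $q=p(2)-p(0)$, and let $\nu(a)$ be the unit vector $(W(a)-p(0))/T(a)$. The last inequality implies $q\cdot\nu(a)\ge2-O(\varphi)$. Since $|q|\le2$, it follows that $|q-2\nu(a)|=O(\sqrt\varphi)$.

The second coordinate of $\nu(a)$ is $-3/T(a)$, and $T'(a)\ge8/9$. So values of $a$ that share a message differ by $O(\sqrt\varphi)$. The number of messages is therefore at least a constant times $\varepsilon^{-1/8}$. ∎

Theorems 3–5 together give the main result.

**Theorem 6.** For all sufficiently small $\varepsilon$ and all $\kappa\ge1/\varepsilon$,
$$\log N(\varepsilon,\kappa)=\log\log\kappa+O(\log(1/\varepsilon))=\Theta\big(\log(1/\varepsilon)+\log\log\kappa\big).$$
If a number $U$ with $U/2<M_{\mathcal C}\le U$ is given in advance, then $\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient over all games.

## VII. Conclusions

The length of the initial message needed to approach the cooperative capture time has been determined up to a constant factor, for small $\varepsilon$ and $\kappa\ge1/\varepsilon$. It has two parts: $\Theta(\log(1/\varepsilon))$ bits describe the shape of the game, and about $\log\log\kappa$ bits give the closest pursuer its time scale.

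Over all games, the best worst-case factor with $K$ messages equals $2$ for $K=1$ and is smaller than $2$ for $K\ge7$. As $K$ grows, it decreases to a limit strictly greater than $1$. No attempt has been made to optimize the constants, and the value of this limit is not known. It also remains open whether a single bit improves on the factor two, and how the bounds change with more pursuers or in higher dimensions.

## Appendix: Proof of Lemma 8

We describe cooperative strategies and bound their capture time. Throughout, we assume that capture has not occurred at an earlier stage. Write $T=T(a)$.

*First stage.* Pursuer $P_1$ heads for $W(a)$ at unit speed, along a path $p(t)$. Pursuer $P_2$ turns clockwise by $11\varphi$, and $P_3$ plays the $\mathcal D$-strategy. The stage ends at the time $t_1$ when the turn is complete, or at $t_1=a-\varphi/4$ if this comes first.

For $x<0$, let $f(x,y)=(x^2+y^2)/(2|x|)$, so that $\tau_{13}=f(z_1)$ during this stage. The function $f$ is convex. For $0\le t\le a$, the point $p(t)-td_0$ lies in $[-6,-5]\times[1,3]$. Near this rectangle, $f$ is decreasing in $x$ and increasing in $y$.

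The convex function $g(t)=f(p(t)-td_0)$ has $g(0)=17/5$ and
$$g(a)=T-a=\frac52+\frac{9}{2(2a+5)}\in[2.9,\,3].$$
Hence
$$g(t)\le T-a+c\,(a-t),\qquad 0\le t\le a, \tag{11}$$
where $0\le c\le1/4$ in general and $c=1/5$ for $a=2$.

We have $H(0)/\sin\varphi=a+O(\varphi^2)$. By Lemma 5,
$$E(t_1)=t_1d_0+O(\varphi),\qquad H(t_1)/\sin\varphi\le a-t_1+O(\varphi^2). \tag{12}$$
Moreover, $E_x(t_1)\le t_1$. Since $P_3$ plays the $\mathcal D$-strategy, also $E_y(t_1)\ge-h_3(0)\ge-\varphi^3$. The monotonicity of $f$ now gives
$$\tau_{13}(t_1)\le g(t_1)+O(\varphi^3). \tag{13}$$
At time $t_1$, the angle $\beta$ lies between $55^\circ$ and $85^\circ$. All further rotations are $O(\varphi)$, so (7) applies whenever it is used below.

*The turn of $P_2$ is complete at $t_1$.* All pursuers switch to the $\mathcal D$-strategy. The angle at $V_1$ is now $12\varphi$. By (7) and (11)–(13), capture occurs by time
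$$t_1+g(t_1)+\frac{a-t_1}{11}+O(\varphi^2)\le T-\Big(1-c-\frac1{11}\Big)\frac\varphi4+O(\varphi^2). \tag{14}$$
For $a=2$, the right-hand side is $5-39\varphi/220+O(\varphi^2)$.

*The turn of $P_2$ is not complete at $t_1$.* Then $t_1=a-\varphi/4$ and $H(t_1)\le\varphi^2/4+O(\varphi^3)$. Now $P_1$ switches to the $\mathcal D$-strategy, $P_2$ continues, and $P_3$ starts a clockwise turn by $\varphi/2$.

While both turns are incomplete and neither pursuer rotates, $|e_y|\ge0.7$, and $H$ decreases at rate at least $1/2$. So one of the turns is complete within a further time $O(\varphi^2)$. At that moment all pursuers switch to the $\mathcal D$-strategy.

If $P_3$ has rotated by $\omega\le\varphi/2$, the angle at $V_1$ has lost $\omega$ and the angle at $V_2$ has gained $\omega$. Neither $h_1$ nor $H$ has increased since $t_1$. There are two possibilities.

- If $P_2$ has completed its turn, the angle at $V_1$ is at least $23\varphi/2$, and $\tau_{13}$ has not increased. So (14) holds again.

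- If $P_3$ has completed its turn, the angle at $V_1$ is at least $\varphi/2$. The last term of (7) is then at most $\varphi/2+O(\varphi^2)$. The first term is at most
$$g(t_1)\,\frac{\sin\beta}{\sin(\beta+\varphi/2)}+O(\varphi^3),$$
where $\beta$ is taken at time $t_1$. By (11), the total time is at most $T+O(\varphi)$. For $a=2$, we have $p(2)-2d_0=(-27/5,\,9/5)$, so $\cot\beta=1/3+O(\varphi)$ by (12). Also $g(t_1)\le3+\varphi/20$. The total time is then at most
$$\Big(2-\frac\varphi4\Big)+\frac\varphi2+\Big(3+\frac\varphi{20}\Big)\Big(1-\frac\varphi6\Big)+O(\varphi^2)=5-\frac\varphi5+O(\varphi^2).$$

In every case, capture occurs by time $T+O(\varphi)$. Since $39/220$ and $1/5$ both exceed $1/6$, for $a=2$ and small $\varphi$ it occurs by time $5-\varphi/6$. ∎
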